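# A Random Nested Dissection Ordering for the Principal Submatrices of a Planar or Minor-Free Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sparse active set method orders its Hessian once and then factors many principal submatrices in the inherited order. We ask whether one ordering can give each submatrix the nested dissection bounds for its own size. We show that a random ordering can, provided the graph of the matrix is planar or excludes a fixed minor. For each set of $m$ indices chosen independently of the ordering, the Cholesky factor has $O(m\log m)$ nonzeroes, takes $O(m^{3/2})$ operations to compute, and takes $O(m)$ operations to update when a given variable is deleted, all in expectation. The constants depend only on the excluded minor. Corresponding bounds hold for well-shaped meshes in any fixed dimension. We also show that no deterministic ordering has this property, even on a planar grid, and that small separators alone do not imply it.

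**Keywords:** sparse Cholesky factorization, active set methods, nested dissection, randomized ordering, graph minors, Radon transform

**Subject Classification:** AMS: 65F50, 65F05, 05C83, 90C20

## 1 Introduction

### 1.1 The problem

Consider the quadratic program

$$\min \tfrac12 x^TAx+b^Tx,\qquad l\le x\le u, \tag{1}$$

with a sparse symmetric matrix $A$ of order $n$. A direct active set method visits a sequence of sets $F$ of free variables. For each one it needs the Cholesky factor $L_F$ of the principal submatrix $A_F$. Coleman and Hulbert [4] order $A$ once and let every $A_F$ inherit that ordering. Their Theorem 3.1, which they also credit to Björck, places the structure of $L_F$ inside the structure of the factor $L$ of $A$.

This settles the storage, but it bounds the cost of $A_F$ only by the cost of $A$. If the graph of $A$ is planar and $|F|=m$, a fresh nested dissection of $A_F$ gives $O(m\log m)$ nonzeroes and $O(m^{3/2})$ operations, however large $n$ is. Can an ordering chosen before $F$ is known do the same?

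We show that it can, in expectation. If the graph of $A$ has no $K_h$ minor, there is a random ordering such that, for each fixed $F$ of size $m$ and each fixed $t\in F$,

$$\begin{aligned}
\mathbb E[\text{nonzeroes in }L_F]&\le C_h\,m\log 2m,\\
\mathbb E[\text{operations to compute }L_F]&\le C_h\,m^{3/2},\\
\mathbb E[\text{operations to delete }t\text{ from }L_F]&\le C_h\,m.
\end{aligned}\tag{2}$$

These bounds hold even if every position of $L$ with a free row and a free column is treated as nonzero, so no new symbolic factorization is needed. On grids, the first two cannot be improved even by reordering [12]. Randomness is necessary: for every fixed ordering of a triangulated grid, some free sets cost as much as dense matrices, up to a constant.

George [10] introduced nested dissection. Lipton, Rose, and Tarjan [15] extended it to subgraph-closed classes with $O(\sqrt n)$ separators, which include the minor-free classes [1]. Miller, Teng, Thurston, and Vavasis [17] found geometric separators for meshes. These results concern one matrix that is known in advance. The closest work we know on an unknown subset is by Marx, Pilipczuk, and Pilipczuk [16], building on Nederlof [19]. Given $m$ and a minor-free graph, they sample in polynomial time a tree decomposition of an induced subgraph, of width $O(m\log m)$. With probability at least $m^{-O(\sqrt m\log m)}n^{-O(1)}$, it covers a fixed $m$-set and has $O(\sqrt m\log^2m)$ of its vertices in each bag. We do not obtain their width bound. Our ordering, however, covers the whole graph, does not depend on $m$, and gives bounds of optimal order in expectation. We know of no earlier bounds of the form (2), even for grids.

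The remainder of this section fixes notation. Section 2 defines the ordering and analyzes it for graphs with a suitable geometric model. Section 3 constructs such models. Section 4 applies the bounds to active set methods. Section 5 shows that three simpler approaches fail, and Section 6 lists open questions.

### 1.2 Notation and Background

Let $G=(V,E)$ be the graph of $A$, and let $\prec$ be an ordering of $V$. For $v\in F$, let $T_F(v)$ be the vertex set of the component containing $v$ in the subgraph induced by $\{w\in F: w\preceq v\}$. Let $\eta_F(v)$ be the set of rows in which column $v$ of $L_F$ is structurally nonzero, including row $v$. We use the characterization of Rose, Tarjan, and Lueker [22] in this form.

**Path Lemma** *A vertex $u\in F$ with $u\succ v$ lies in $\eta_F(v)$ if and only if it has a neighbor in $T_F(v)$.*

Put $c_F(v)=|\eta_F(v)|$ and define

$$\mathrm{nz}(F)=\sum_{v\in F}c_F(v),\qquad \mathrm{fac}(F)=\sum_{v\in F}c_F(v)^2,\qquad \mathrm{upd}(F,t)=\sum_{v\in F:\ t\in T_F(v)}c_F(v).$$

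We count arithmetic operations only. A triangular solve takes $O(\mathrm{nz}(F))$ of them, and a factorization takes $O(\mathrm{fac}(F))$. The algorithm *BindVar* of [4] deletes $t$ by rotating a chain of columns that starts at $t$. Each column of the chain is a nonzero row of the previous one [4, Theorem 3.3]. Since $u\in\eta_F(v)$ implies $T_F(v)\subseteq T_F(u)$, this takes $O(\mathrm{upd}(F,t))$ operations.

We define $\mathrm{nz}^*$, $\mathrm{fac}^*$, and $\mathrm{upd}^*$ by the same formulas, with $T_V(v)$ in place of $T_F(v)$ and $c_F^*(v)=|\eta_V(v)\cap F|$ in place of $c_F(v)$. These count all the positions of $L$ in $F\times F$. By the Path Lemma, each starred quantity is at least the unstarred one. Our upper bounds are for the starred quantities and our lower bounds are for the unstarred ones.

Let $B(y,r)$ be the closed ball with center $y$ and radius $r$ in $\mathbb R^d$, where $d\ge2$. A *model* of $G$ assigns to each vertex $v$ a compact set $K_v\subset\mathbb R^d$ of diameter $\rho_v>0$, so that adjacent vertices receive intersecting sets. The sets need not be connected. The model has *density* $\lambda$ if every ball $B(y,r)$ meets $K_v$ for at most $\lambda$ vertices with $\rho_v\ge r$. This is the usual notion of low density; see Har-Peled and Quanrud [11].

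We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $d$ and $\lambda$. By covering, a ball whose radius is a fixed multiple of $r$ meets $\lesssim1$ sets of diameter at least $r$.

## 2 A Random Ordering

### 2.1 The Algorithm

Throughout this section, $G$ has a model of density $\lambda$ in $\mathbb R^d$. The ordering *RRD* (Randomly Rotated Dissection) is outlined in Figure 1. Randomly shifted dissections are familiar from Arora [2]. Section 5.2 shows that here a shift alone is not enough.

Scale the model so that the union of its sets has diameter at most 1. Choose a uniformly random orthonormal basis $\theta_1,\dots,\theta_d$ and, independently, a uniformly random $\tau\in[0,1)^d$. A *scale* is a number $r\in\{1,\frac12,\frac14,\dots\}$. The *$r$-cells* are the cubes

$$\{x:\ \tau_i+k_ir\le\theta_i^Tx<\tau_i+(k_i+1)r,\quad i=1,\dots,d\},\qquad k\in\mathbb Z^d.$$

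A set is *cut* at scale $r$ if no $r$-cell contains it. It is then cut at all smaller scales too. Since $\rho_v>0$, there is a largest scale $r(v)$ at which $K_v$ is cut.

```
Scale the model to have diameter at most 1.
Choose a random orthonormal basis and a random shift.
for each vertex v do
    r(v) := largest scale at which K_v is cut.
enddo
Order the vertices by increasing r(v), breaking ties by label.
```

Figure 1: The Randomly Rotated Dissection Ordering *RRD*

### 2.2 A Proof of the Bounds

Fix a set $F$ of size $m\ge1$, and put

$$\kappa=2\sqrt d,\qquad p=\frac{d+1}{d},\qquad q=\frac d{d-1}.$$

Note that $p<q\le2$, that $1-p/q=1/d^2$, and that $(d-1)(q-p)=1/d$. For a point $y$ and a scale $r$, let

$$S(y,r)=\{u\in F:\ \rho_u\le\kappa r,\ K_u\text{ meets }B(y,2\kappa r),\ K_u\text{ is cut at scale }r\},$$

and let $X(y,r)=|S(y,r)|$. We first bound the column counts by $X$, and then estimate the moments of $X$.

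**Lemma 2.1** *Let $v\in F$, $r=r(v)$, and $\Omega(v)=\bigcup_{w\in T_V(v)}K_w$. If $y$ is within distance $\kappa r$ of $\Omega(v)$, then $v\in S(y,r)$ and $c_F^*(v)\lesssim X(y,r)$.*

Proof: We claim that $\Omega(v)$ has diameter at most $\kappa r$. If $r=1$, this follows from the scaling. Otherwise each $K_w$ with $w\preceq v$ lies in a single $2r$-cell. Adjacent vertices have intersecting sets, so this cell is the same for all $w\in T_V(v)$. This proves the claim.

Hence $\Omega(v)\subseteq B(y,2\kappa r)$ and $v\in S(y,r)$. Let $u\in\eta_V(v)\cap F$. By the Path Lemma, $K_u$ meets $\Omega(v)$. Since $u\succeq v$, it is cut at scale $r$. Thus $u\in S(y,r)$ unless $\rho_u>\kappa r$, and there are $\lesssim1$ such exceptions. Since $X(y,r)\ge1$, the result follows. ∎

Fix a point $x_u\in K_u$ for each $u$, let $B_u=B(x_u,2\rho_u)$, and define

$$f=\sum_{u\in F}\rho_u^{1-d}\,\mathbf 1_{B_u},\qquad \alpha(y,r)=\Big(r^{-1/d}\int_{B(y,5\kappa r)}f^p\Big)^{1/p}.$$

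Neither quantity is random. The function $f$ and the next lemma are adapted from the cost function argument of [17].

**Lemma 2.2** $\int f^q\lesssim m$.

Proof: Suppose $f(x)>0$, and let $\rho$ be the least $\rho_u$ with $u\in F$ and $x\in B_u$. If $x\in B_u$ and $2^j\rho\le\rho_u<2^{j+1}\rho$, then $K_u$ meets $B(x,2^{j+2}\rho)$. There are $\lesssim1$ such $u$ for each $j\ge0$. Summing a geometric series gives $f(x)\lesssim\rho^{1-d}$. Therefore $f^q\lesssim\sum_{u\in F}\rho_u^{-d}\mathbf 1_{B_u}$, and we integrate. ∎

For $g\ge0$, let $Rg(\theta,s)$ be the integral of $g$ over the hyperplane $\theta^Tx=s$. We need the following result of Oberlin and Stein [20].

**Radon Inequality** *With $d\theta$ the uniform probability measure on the unit sphere,*

$$\iint Rg(\theta,s)^{d+1}\,ds\,d\theta\le C_d\Big(\int g^p\Big)^d.$$

**Lemma 2.3** *For every fixed $y$ and $r$, and for $k=2,3$,*

$$\mathbb E\,X(y,r)^k\lesssim\min\{\alpha(y,r)^k,\ \alpha(y,r)^{d+1}\}.$$

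Proof: Let $g$ equal $f$ on $B(y,5\kappa r)$ and zero elsewhere. If $u\in S(y,r)$, then $B_u\subseteq B(y,5\kappa r)$. Since $K_u$ is cut, some hyperplane $\theta_i^Tx=s$ with $s\in\tau_i+r\mathbb Z$ meets the convex hull of $K_u$. This hyperplane passes within $\rho_u$ of $x_u$, so it meets $B_u$ in a set of $(d-1)$-dimensional volume $\gtrsim\rho_u^{d-1}$. Hence

$$X(y,r)\lesssim\sum_{i=1}^d\ \sum_{s\in\tau_i+r\mathbb Z}Rg(\theta_i,s).$$

Only $\lesssim1$ terms are nonzero. Each $\theta_i$ is uniform on the sphere, and $\tau_i$ is independently uniform modulo $r$. Thus

$$\mathbb E\,X^{d+1}\lesssim\frac1r\iint Rg(\theta,s)^{d+1}\,ds\,d\theta\lesssim\frac1r\Big(\int g^p\Big)^d=\alpha^{d+1}.$$

Since $k\le d+1$, Hölder's inequality gives $\mathbb E X^k\lesssim\alpha^k$. Since $X$ is a nonnegative integer, we also have $X^k\le X^{d+1}$. ∎

The number of scales in use is not bounded in terms of $m$. The next lemma lets us sum over all of them. Part (a) is a form of Hardy's inequality. Part (b) uses a truncation argument familiar from refined Strichartz estimates [3].

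**Lemma 2.4** *(a) For every $y$, we have $\sum_r\alpha(y,r)^q\lesssim m$.*

*(b) For every $a>0$, the number of pairs $(y,r)$ with $y\in r\mathbb Z^d$ and $\alpha(y,r)>a$ is $\lesssim m/a^q$.*

Proof: (a) For each scale $s$, let $e_s$ be the integral of $f^q$ over the shell $B(y,5\kappa s)\setminus B(y,5\kappa s/2)$. Hölder's inequality on each shell gives

$$\alpha(y,r)^p\lesssim\sum_{s\le r}(s/r)^{1/d}e_s^{p/q}.$$

The weights have bounded sum, so Jensen's inequality gives $\alpha(y,r)^q\lesssim\sum_{s\le r}(s/r)^{1/d}e_s$. The sum over $r$ is then $\lesssim\sum_se_s\lesssim m$, by Lemma 2.2.

(b) Let $h_r=c\,a\,r^{1-d}$. The points where $f\le h_r$ contribute $\lesssim r^{d-1/d}h_r^p=c^pa^p$ to $\alpha(y,r)^p$. Choose the constant $c$ so that this contribution is at most $a^p/2$. If $\alpha(y,r)>a$, then

$$\int_{B(y,5\kappa r)\cap\{f>h_r\}}f^p\ \ge\ \tfrac12a^pr^{1/d}.$$

For fixed $r$, the balls centered on $r\mathbb Z^d$ have bounded overlap. The number of pairs at scale $r$ is therefore

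$$\lesssim a^{-p}r^{-1/d}\int_{f>h_r}f^p\ \lesssim\ a^{-q}h_r^{q-p}\int_{f>h_r}f^p.$$

The numbers $h_r$ form a geometric sequence, so $\sum_{r:\,h_r<f(x)}h_r^{q-p}\lesssim f(x)^{q-p}$. The total number of pairs is thus $\lesssim a^{-q}\int f^q\lesssim m/a^q$. ∎

**Theorem 2.5** *Suppose $G$ has a model of density $\lambda$ in $\mathbb R^d$ and is ordered by RRD. For every fixed $F$ of size $m\ge1$ and every fixed $t\in F$,*

$$\mathbb E\,\mathrm{nz}^*(F)\lesssim\begin{cases}m\log2m&\text{if }d=2,\\ m^{2-2/d}&\text{if }d\ge3,\end{cases}$$

$$\mathbb E\,\mathrm{fac}^*(F)\lesssim m^{3-3/d},\qquad \mathbb E\,\mathrm{upd}^*(F,t)\lesssim m^{2-2/d}.$$

Proof: Assign each $v\in F$ to the pair $(y,r)$ in which $r=r(v)$ and $y$ is a point of $r\mathbb Z^d$ nearest to $x_v$. By Lemma 2.1, at most $X(y,r)$ vertices are assigned to $(y,r)$, and each has $c_F^*(v)\lesssim X(y,r)$. Hence

$$\mathrm{nz}^*(F)\lesssim\sum_r\sum_{y\in r\mathbb Z^d}X(y,r)^2,\qquad \mathrm{fac}^*(F)\lesssim\sum_r\sum_{y\in r\mathbb Z^d}X(y,r)^3.$$

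Group the pairs by the integer $j$ with $2^j<\alpha(y,r)\le2^{j+1}$. By Lemma 2.4(a), only groups with $2^j\lesssim m^{1/q}$ occur. For $k=2,3$, Lemmas 2.3 and 2.4(b) give

$$\sum_{r,y}\mathbb E\,X(y,r)^k\ \lesssim\ m\sum_{j<0}2^{j(d+1-q)}+m\sum_{j\ge0,\ 2^j\lesssim m^{1/q}}2^{j(k-q)}.$$

The first term is $\lesssim m$. The second is $\lesssim m\log2m$ if $k=q$, which happens only for $k=d=2$. Otherwise it is $\lesssim m^{k/q}=m^{k-k/d}$. This proves the first two bounds.

If $t\in T_V(v)$, then $x_t\in\Omega(v)$, so Lemma 2.1 applies with $y=x_t$. Thus $\mathrm{upd}^*(F,t)\lesssim\sum_rX(x_t,r)^2$. Since $q\le2$, Lemmas 2.3 and 2.4(a) give

$$\mathbb E\,\mathrm{upd}^*(F,t)\lesssim\sum_r\alpha(x_t,r)^2\le\Big(\sum_r\alpha(x_t,r)^q\Big)^{2/q}\lesssim m^{2-2/d}.\qquad∎$$

## 3 Constructing the Models

### 3.1 Meshes and Planar Graphs

Call a compact set $K$ of positive diameter *$\varphi$-fat* if $K\cap B(x,s)$ has volume at least $\varphi s^d$ whenever $x\in K$ and $0<s\le\operatorname{diam}K$. A convex body is fat with $\varphi=\operatorname{vol}K/(\operatorname{diam}K)^d$, as one sees by shrinking it toward $x$. The next lemma is a variant of [11, Lemmas 6 and 13].

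**Lemma 3.1** *Suppose a finite family of $\varphi$-fat pieces covers almost every point at most $b$ times. Suppose each $K_v$ is a union of pieces with a common point, and each piece is used by at most $b$ vertices. Then the density of the sets $K_v$ is bounded in terms of $d$, $b$, and $\varphi$.*

Proof: Suppose $K_v$ meets $B(y,r)$ and $\rho_v\ge r$. Then some piece of $K_v$ with diameter at least $r/2$ meets $B(y,3r/2)$. Indeed, if the piece that meets $B(y,r)$ is smaller than this, the common point lies in $B(y,3r/2)$ and we take the largest piece. The chosen piece occupies volume at least $\varphi(r/2)^d$ in $B(y,2r)$. Comparing volumes bounds the number of such pieces, and hence of such vertices. ∎

We use the following theorem. Part (a) is due to Koebe [14]. Part (b) is the Andreev–Thurston extension; see [5, 18].

**Circle Packing Theorem** *(a) Every planar graph is the contact graph of closed discs in the plane with disjoint interiors.*

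*(b) Given a simplicial triangulation of a closed surface of negative Euler characteristic, orientable or not, there are a hyperbolic metric and embedded closed geodesic discs $D_v$ with disjoint interiors, one for each vertex. Discs of adjacent vertices touch, and the contacts around each disc occur in the cyclic order of the triangulation.*

A *well-shaped mesh* consists of simplices with disjoint interiors, a bounded ratio of diameter to inradius, and a bounded number of nodes in each simplex. Two nodes may be adjacent only if they belong to a common simplex.

**Theorem 3.2** *Planar graphs have models of bounded density in $\mathbb R^2$. Well-shaped meshes in $\mathbb R^d$ have models of bounded density in $\mathbb R^d$.*

Proof: Apply Lemma 3.1. For a planar graph, let $K_v$ be the disc of $v$. For a mesh, let $K_v$ be the union of the simplices to which $v$ belongs. ∎

### 3.2 Graphs Almost Embedded in a Surface

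To obtain (2) for minor-free graphs we need models in dimension exactly two. The box representations of Dvořák et al. [8] use a dimension that depends on the excluded minor. We instead pack discs on a surface and map the surface to the plane by a meromorphic function of low degree. Kelner [13] combined circle packings with such functions to bound eigenvalues.

Let $\mathbb D$ be the open unit disc. Fatness in $\mathbb D$ refers to the Euclidean metric.

**Lemma 3.3** *Let $\xi$ be a nonconstant meromorphic function, with at most $b$ critical values, on a compact Riemann surface with universal cover $\mathbb D$. Let $\Phi$ be its lift to $\mathbb D$. If $K\subset\mathbb D$ is connected, is $\varphi$-fat, and contains no pole of $\Phi$, then $\Phi(K)$ is $\varphi/(384(b+1))^2$-fat.*

Proof: Let $w\in\Phi(K)$ and $0<s\le\operatorname{diam}\Phi(K)$. Put $\delta=s/(4(b+1))$. Divide $B(w,s/2)$ into $b+1$ concentric open annuli of width $2\delta$. One of them contains no critical value. The set $\Phi(K)$ is connected and reaches distance at least $s/2$ from $w$. It therefore meets the middle circle of this annulus at a point $w_0=\Phi(z_0)$ with $z_0\in K$.

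Let $U$ and $U'$ be the open discs about $w_0$ of radii $\delta$ and $\delta/2$. Then $w\notin U$ and $U\subset B(w,s)$. Since $U$ contains no critical value, $\Phi$ has a univalent inverse branch $\psi:U\to\mathbb D$ with $\psi(w_0)=z_0$. Let $a=|\psi'(w_0)|$. By Koebe's one-quarter and distortion theorems [7], $\psi(U')$ contains the open disc of radius $a\delta/8$ about $z_0$, and $|\psi'|\le12a$ on $U'$.

Since $w\notin U$, the set $K$ is not contained in $\psi(U)$. Hence $\operatorname{diam}K\ge a\delta/8$, and $K\cap\psi(U')$ has area at least $\varphi(a\delta/8)^2$. Its image lies in $\Phi(K)\cap B(w,s)$ and has area at least $\varphi(\delta/96)^2$. ∎

A graph is *$k$-almost-embeddable* if deleting at most $k$ vertices, called apices, leaves a union $H_0\cup H_1\cup\dots\cup H_s$ with $s\le k$ and the following properties.

1. $H_0$ is drawn without crossings in a closed connected surface of Euler genus at most $k$, and $H_1,\dots,H_s$ are pairwise disjoint.
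2. There are disjoint closed discs $\Delta_1,\dots,\Delta_s$ in the surface. The disc $\Delta_i$ meets the drawing exactly in the vertices common to $H_0$ and $H_i$, which lie on its boundary.
3. If these vertices are $v_1,\dots,v_b$ in cyclic order, then $H_i$ has a path decomposition with bags $Y_1,\dots,Y_b$ such that $v_j\in Y_j$ and $|Y_j|\le k+1$.

**Lemma 3.4** *Every $k$-almost-embeddable graph has a model in $\mathbb R^2$ whose density is bounded in terms of $k$.*

Proof: We will use twice the following immediate consequence of the definition of fatness. A 1-Lipschitz map that reduces the area of every measurable set by a factor of at most 2 takes $\varphi$-fat sets to $\varphi/2$-fat sets.

*The packing.* Add three crosscaps away from $H_0$ and the discs $\Delta_i$. The resulting surface $\Sigma$ is nonorientable and has negative Euler characteristic. Put a new vertex $z_i$ in each $\Delta_i$, and join it to the vertices on the boundary of $\Delta_i$. Add further vertices and edges to obtain a simplicial triangulation, and apply the Circle Packing Theorem. The universal cover of $\Sigma$ is the Poincaré disc $\mathbb D$, in which each $D_v$ lifts to a Euclidean disc.

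*The pieces.* Give each vertex $v$ of $H_0$ the piece $D_v$. For $i\ge1$, divide the boundary of $D_{z_i}$ into consecutive closed arcs $J_1,\dots,J_b$, with the point of contact with $D_{v_j}$ in $J_j$. For a vertex $u$ of $H_i$, the arcs $J_j$ with $u\in Y_j$ form a single arc $I_u$. Identify a lift of $D_{z_i}$ with the closed unit disc by a similarity. If $I_u$ has angle $\ell$, give $u$ the piece whose lift is the box

$$\{\varrho z:\ z\in I_u,\ 1-\ell/(4\pi)\le\varrho\le1\}.$$

This box is the image of an $\ell\times\ell/(4\pi)$ rectangle under polar coordinates. That map is 1-Lipschitz, is injective on the interior, and has Jacobian at least $1/2$. Thus every piece has a connected lift that is fat with an absolute constant.

Adjacent vertices other than apices have intersecting pieces. A vertex has at most two pieces, and if it has two they intersect. A point of $\Sigma$ lies in at most two discs, and in at most $2(k+1)$ boxes of any one disc. It therefore lies in at most $4(k+1)$ pieces.

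*The map.* The orientable double cover of $\Sigma$ is a compact Riemann surface of genus $\gamma\le k+2$. Its deck transformation $\sigma$ is anticonformal. By the Riemann–Roch theorem [9], the cover carries a nonconstant meromorphic function $\zeta$ of degree at most $\gamma+1$. The function $\zeta^*=\overline{\zeta\circ\sigma}$ is also meromorphic. At least one of $\zeta+\zeta^*$ and $i(\zeta-\zeta^*)$ is nonconstant; call it $\xi$. Then $\xi\circ\sigma=\bar\xi$, and $\xi$ has degree at most $2\gamma+2$. By the Riemann–Hurwitz formula, it has at most $6\gamma+2$ critical values.

The map $\Psi=(\operatorname{Re}\xi,|\operatorname{Im}\xi|)$ is invariant under $\sigma$. It is therefore defined on $\Sigma$, except at the images of the poles. Declare any vertex with a piece containing one of these points to be an apex. The number of apices remains bounded in terms of $k$.

For every other vertex $v$, let $K_v$ be the image under $\Psi$ of the union of its pieces. Lemma 3.3, followed by our first remark applied to the fold $(x,y)\mapsto(x,|y|)$, shows that the images of these pieces are uniformly fat. A point of the plane has at most $4\gamma+4$ preimages under $\Psi$, so the images have bounded overlap. Lemma 3.1 now bounds the density. Finally, give each apex a disc containing all the sets constructed so far. Each apex increases the density by at most one. ∎

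### 3.3 Graphs with an Excluded Minor

In a tree decomposition, the *torso* of a bag is the graph induced on the bag, with its intersection with each neighboring bag made into a clique. We use the theorem of Robertson and Seymour [21]; see also [6, Chapter 12].

**Structure Theorem** *For every $h$ there is a $k$ such that every graph with no $K_h$ minor has a tree decomposition whose torsos are $k$-almost-embeddable.*

As in [8], we join the torsos by placing a very small copy of each model near a common point of a clique. We first arrange for such points to exist.

**Lemma 3.5** *A graph with a model of density $\lambda$ in $\mathbb R^2$ has a model by finite sets, of density $\lambda'\lesssim1$, in which the sets of every clique have a common point.*

Proof: Choose $x_u,x_u'\in K_u$ at distance $\rho_u$, and let

$$K'_u=\{x_u,x_u'\}\cup\{x_w:\ w\text{ is adjacent to }u\text{ and }\rho_w\le\rho_u\}.$$

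Then $\rho_u\le\operatorname{diam}K_u'\le3\rho_u$. If $w$ minimizes $\rho_w$ in a clique, then $x_w$ is a common point of that clique.

Suppose $K'_u$ meets $B(y,r)$ and has diameter at least $r$, so that $\rho_u\ge r/3$. There are $\lesssim1$ such $u$ for which $K_u$ meets $B(y,2r)$. Any other such $u$ has a neighbor $w$ with $x_w\in B(y,r)$ and $r<\rho_w\le\rho_u$. There are at most $\lambda$ choices of $w$. For each of them there are at most $\lambda$ choices of $u$, since $K_u$ meets $B(x_w,\rho_w)$. ∎

**Theorem 3.6** *Every graph with no $K_h$ minor has a model in $\mathbb R^2$ whose density is bounded in terms of $h$. Consequently it has a random ordering such that, for every fixed $F$ of size $m\ge1$ and every fixed $t\in F$,*

$$\mathbb E\,\mathrm{nz}^*(F)\le C_hm\log2m,\qquad\mathbb E\,\mathrm{fac}^*(F)\le C_hm^{3/2},\qquad\mathbb E\,\mathrm{upd}^*(F,t)\le C_hm.$$

Proof: By the Structure Theorem and Lemmas 3.4 and 3.5, each torso has a finite model of density $\lambda'=\lambda'(h)$ in which cliques have common points. In any model, the density bounds the number of sets containing a given point. In particular, cliques of torsos have at most $\lambda'$ vertices.

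Root the decomposition, and add the torsos one at a time, each after its parent. We maintain a finite model of their union, of density $2\lambda'$, in which each clique of each added torso has a common point.

Let $H$ be the next torso, and let $W$ be the set of its vertices that are already present. Then $W$ is a clique of the parent torso. Let $P$ be the finite union of the present sets, and let $z\in P$ be a common point of the sets of $W$, arbitrary if $W$ is empty. Choose $\delta>0$ so that distinct points of $P$ are more than $4\delta$ apart.

For small $\varepsilon>0$, put a scaled copy of the model of $H$ inside a disc of radius $\varepsilon^2$ whose center is at distance $\varepsilon$ from $z$. Each vertex of $W$ receives the union of its old set and its set in the copy. The other vertices of $H$ receive their sets in the copy. All required intersections and common points are now present. It remains to count the sets of diameter at least $r$ that meet a ball $B=B(y,r)$. There are three cases.

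**Case 1** $r\le2\varepsilon^2$. The ball cannot meet both $P$ and the copy. If it meets the copy, the count is at most $\lambda'+|W|\le2\lambda'$. Otherwise all counted sets contain the same point of $P$, and again there are at most $2\lambda'$.

**Case 2** $2\varepsilon^2<r<\delta$. Only old vertices are counted, and $B$ contains at most one point of $P$. If $B$ meets the copy, that point can only be $z$, which also belongs to the sets of $W$. So the old sets of the counted vertices share a point, and there are at most $2\lambda'$ of them.

**Case 3** $r\ge\delta$. Only old vertices are counted, and their sets converge to the old sets as $\varepsilon\to0$. Suppose the count exceeds $2\lambda'$ for some ball along a sequence $\varepsilon\to0$. The radii and centers of these balls are bounded. Along a subsequence they converge, and the counted vertices stay the same. The limit ball violates the density bound of the old model.

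Thus a small enough $\varepsilon$ preserves the density bound. The final model is a model of $G$, and Theorem 2.5 with $d=2$ completes the proof. ∎

## 4 Using the Ordering in an Active Set Method

Our bounds require $F$ to be independent of the ordering. This holds for the algorithm *GSA* of [4] on strictly convex problems.

**Theorem 4.1** *Let $A$ be positive definite, and let its graph have a model of density $\lambda$ in $\mathbb R^2$. Apply GSA to (1) in exact arithmetic with the ordering RRD, breaking ties by the original labels. Then the successive free sets $F_0,\dots,F_N$ do not depend on the ordering. The expected number of operations spent on factorization, triangular solves, and factor updates is*

$$\lesssim n^{3/2}+\sum_{i=0}^N|F_i|\log(2+|F_i|).$$

Proof: The initial factorization does not break down, so $F_0=V$ and the starting point is the center of the box. Each Newton direction is the unique solution of a linear system determined by the current point and free set. The step lengths, and the variables that are bound or freed, are determined by these data and the labels. By induction, the free sets do not depend on the ordering.

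The initial factorization costs $O(\mathrm{fac}(V))$. List the free sets one change at a time. For each $F_i$, *GSA* performs a bounded number of triangular solves and updates, each with cost at most proportional to the size of the factor [4, Section 3]. It may hold one freed variable temporarily in last place, which adds at most one entry to each column. The cost for $F_i$ is therefore $O(\mathrm{nz}(F_i))$. Now apply Theorem 2.5 and add the expectations. ∎

In the same way, a method that refactors at each step has expected factorization cost $\lesssim\sum_i|F_i|^{3/2}$, provided its free sets do not depend on the ordering.

The storage bound can be made certain. Redraw the ordering until $\mathrm{nz}(V)$ is at most twice its bound in Theorem 2.5. Each draw succeeds with probability at least $1/2$, so conditioning on success at most doubles every expectation above. The static data structure then always has size $O(n\log n)$.

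## 5 Other Possibilities

The examples in this section use one consequence of the Path Lemma. Suppose $T\subseteq F$ is connected, and $s$ other vertices of $F$ are adjacent to $T$ and follow all of $T$. Then these vertices form a *dense block*: every two of them are joined by a nonzero of $L_F$. Such a block gives $\mathrm{nz}(F)\ge s^2/2$ and $\mathrm{fac}(F)\ge s^3/3$.

### 5.1 A Deterministic Ordering

**Theorem 5.1** *Let $G$ be the $k\times k$ grid with parallel diagonals added, one in each square, and let $2\le s\le k/2$. For every ordering there is a set $F$ with $s/6\le|F|\le s+1$ such that $\mathrm{nz}(F)\ge s^2/72$ and $\mathrm{fac}(F)\ge s^3/648$.*

Proof: Let $v$ be the first vertex for which $T=T_V(v)$ meets at least $s$ grid rows or at least $s$ grid columns. Each component of $T-v$ equals $T_V(w)$ for some $w\prec v$ and is adjacent to $v$. Hence $T$ meets at most $2s-1$ rows and at most $2s-1$ columns. Choose a row and a column that miss $T$, and let $D$ be the component of $G-T$ containing both.

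Every edge leaving $D$ ends in $T$. Every row or column that meets $T$ also meets $D$, so at least $s$ edges leave $D$. Both $D$ and its complement are connected. The edges leaving $D$ therefore form a cycle in the planar dual [6, Chapter 4]. This cycle passes through the outer face at most once. So there are $s$ distinct edges leaving $D$ such that consecutive ones lie on a common triangle.

Let $F$ be the set of their endpoints. Then $|F|\le s+1$, and $F\cap T$ is connected. Since degrees are at most 6, we have $|F\cap D|\ge s/6$. Each vertex of $F\cap D$ is adjacent to $F\cap T$ and lies outside $T$, so it follows $v$. Thus $F\cap D$ is a dense block. ∎

This also shows that (2) cannot extend to sets chosen after the ordering is known.

### 5.2 Shifting without Rotating

Suppose we fix $\theta_1,\theta_2$ to be the coordinate directions. Model a large square grid of spacing $a$ by discs of diameter $a$. Let $F$ consist of two adjacent rows of $s$ vertices, and let $r$ be the scale with $2sa\le r<4sa$.

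With probability $a/r>1/(4s)$, a horizontal line of scale $r$ passes through the interiors of the discs in the first row. Independently, with probability at least $1/2$, no vertical line of scale $r$ meets a disc of $F$. When both events occur, the second row precedes the first, and the first row is a dense block. Thus $\mathbb E\,\mathrm{fac}(F)\ge s^2/24$, which is not $O(|F|^{3/2})$.

### 5.3 Assuming Only Small Separators

Let $G_{k,N}$ consist of a path on $k$ vertices, the *spine*, and $N$ further paths on $k$ vertices, the *pages*. The $i$th vertex of each page is joined to the $i$th vertex of the spine.

Every subgraph with $m$ vertices has treewidth at most $2\sqrt m+1$. To see this, delete the vertices whose position $i$ lies in the least populated residue class modulo $\lceil\sqrt m\rceil$. Each remaining component has at most $\sqrt m$ spine vertices, and removing them leaves paths. By [15], every $A_F$ therefore has its own ordering with $O(m\log m)$ nonzeroes and $O(m^{3/2})$ operations.

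**Theorem 5.2** *Let $\varepsilon>0$ and $k\ge1$, and let $N$ be sufficiently large. For every random ordering of $G_{k,N}$ there is a fixed set $F$, of size $m\ge2k$, with*

$$\mathbb E\,\mathrm{nz}(F)\ge m^{2-\varepsilon}/32\qquad\text{and}\qquad\mathbb E\,\mathrm{fac}(F)\ge m^{3-\varepsilon}/96.$$

Proof: Let $v$ be the first spine vertex in the ordering. Call a page *early* if all of its vertices precede $v$, and *late* otherwise. There are two cases.

**Case 1** With probability at least $1/2$, at least $N/2$ pages are late. Take $F=V$. In each late page, walk from the neighbor of $v$ to a nearest vertex that follows $v$. That vertex is adjacent to $T_V(v)$. These vertices form a dense block, so $\mathbb E\,\mathrm{nz}(V)\ge N^2/16$ and $\mathbb E\,\mathrm{fac}(V)\ge N^3/48$. Since $m=k(N+1)$, the bounds follow for large $N$.

**Case 2** Otherwise the expected number of early pages is at least $N/4$. Some fixed page is then early with probability at least $1/4$. Let $F$ consist of this page and the spine, so that $m=2k$. When the page is early, the spine is a dense block. Hence $\mathbb E\,\mathrm{nz}(F)\ge m^2/32$ and $\mathbb E\,\mathrm{fac}(F)\ge m^3/96$. ∎

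## 6 Conclusion

For planar and minor-free graphs, one random ordering gives each fixed principal submatrix the nested dissection bounds for its own size, in expectation. The same is true of well-shaped meshes. For positive definite problems with these graphs, the static data structure of Coleman and Hulbert can thus be used with expected factor arithmetic at each step that is bounded in terms of the number of free variables alone. Unlike ordinary nested dissection, the result needs randomness and does not follow from a separator theorem.

Several questions remain. For a mesh, the ordering is computed directly from the coordinates. For minor-free graphs we have proved that the model exists, but we have not analyzed the cost of finding it. We have not estimated the constants or run experiments, and we have not counted the index work of skipping bound rows. Finally, since every factor has at least $m$ nonzeroes, (2) puts the expected size of $L_F$ within a factor $O(\log m)$ of the best possible for that particular $F$. We do not know whether this ratio can be improved.
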